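# Subsampled online matrix factorization can converge to strict saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled online matrix factorization (SOMF) is known to approach stationary points of the empirical risk. We show that this guarantee cannot be strengthened to local optimality. We work with one atom in the $\ell_1$ ball, an elastic-net penalty whose ridge coefficient is at least the reduction factor $r>1$, and polynomial weights for which the code statistics forget faster than the surrogate. Take any data whose risk is stationary at the uniform atom. We construct data with the same risk on the simplex, up to an increasing affine map, on which SOMF converges to that atom with probability arbitrarily close to one, from any starting point in the simplex. In one such example, the limit is the unique *maximizer* of the risk on the simplex, with a negative definite Hessian. On that example, the algorithm without subsampling almost surely does not converge to this point when its weights are square-summable, and in dimension two it reaches a global minimizer.

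**Setup.** Matrix factorization approximates $X=[x^{(1)},\dots,x^{(n)}]\in\mathbb R^{p\times n}$ by the product of a constrained dictionary and a penalized code. One atom suffices for our purpose. It is a vector $d$ in the unit $\ell_1$ ball $\mathcal C$, and the code carries an elastic-net penalty. The empirical risk is

$$
f_X(d)=\frac1n\sum_{i=1}^n\min_{\alpha\in\mathbb R}\Big\{\frac12\|x^{(i)}-d\alpha\|_2^2+\lambda_1|\alpha|+\frac{\lambda_2}2\alpha^2\Big\}
=f_X(0)-\frac1{2n}\sum_{i=1}^n\frac{(|d^\top x^{(i)}|-\lambda_1)_+^2}{\|d\|_2^2+\lambda_2}. \tag{1}
$$

An atom $d$ is *stationary* if $\nabla f_X(d)^\top(d'-d)\ge0$ for all $d'\in\mathcal C$. We write $\Delta=\{d\ge0:\mathbf 1^\top d=1\}$ for the simplex and $d^\star=\mathbf 1/p$ for the uniform atom.

**Problem.** Online matrix factorization (OMF) [4] processes one column per iteration. Mensch, Mairal, Varoquaux and Thirion [1], building on [3], accelerate it by computing codes from randomly masked columns. They remove the masking error asymptotically by keeping running averages for each column, and obtain the same stationarity guarantee as OMF. The full analysis is in [2], and rates for related majorization-minimization schemes are in [5]. These results do not say which stationary points can be reached.

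One might expect saddle points to be excluded, since stochastic approximation usually avoids them [6, 7, 8, 9, 10]. The closest counterexamples we know concern stochastic gradient descent with a constant step and noise that vanishes at the saddle [11], and subgradient methods on nonsmooth functions [12, 13]. In SOMF the steps vanish, the estimators are consistent, and the loss and masks are prescribed. Only the data can be chosen.

**Contribution.** In the setting of the abstract, we prove that stationarity is the only condition that the risk on $\Delta$ needs to satisfy for $d^\star$ to be the limit of SOMF on some data (Theorem 1). Neither the Hessian nor the value of the risk matters. We then give an example that separates SOMF from OMF (Theorem 2).

The construction adds columns whose total contribution to the risk is constant on $\Delta$. Mask noise smooths their soft-thresholds, which creates a well of width $t^{-u/2}$ next to $d^\star$, where $u$ is the exponent of the averaging weights. The well shrinks but is never left. Viewing noise as a smoothing is classical (see, e.g., [14]), and an attractor of a rescaled iteration also drives the nonsmooth example of [12].

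## 1 Algorithm

**Original online algorithm.** At iteration $t$, OMF draws an independent uniform index $i_t$ and sets $x_t=x^{(i_t)}$. From $\beta_t=d_{t-1}^\top x_t$ and $G_t=\|d_{t-1}\|_2^2$, it computes

$$
\alpha_t=\operatorname{sign}(\beta_t)\frac{(|\beta_t|-\lambda_1)_+}{G_t+\lambda_2},\qquad
(B_t,C_t)=(1-w_t)(B_{t-1},C_{t-1})+w_t(\alpha_tx_t,\alpha_t^2). \tag{2}
$$

The new atom $d_t$ minimizes the surrogate $\frac12C_t\|d\|_2^2-B_t^\top d$ over $\mathcal C$. If $C_t=0$, the atom is left unchanged.

**Subsampled algorithm.** SOMF also draws an independent diagonal mask $M_t$. Its diagonal entries are independent, and equal $r$ with probability $1/r$ and $0$ otherwise. On the $c$-th visit to column $i$, it updates

$$
(\beta^{(i)},G^{(i)})\leftarrow(1-\gamma_c)(\beta^{(i)},G^{(i)})+\gamma_c\big(d_{t-1}^\top M_tx^{(i)},\ d_{t-1}^\top M_td_{t-1}\big)
$$

and uses this pair as $(\beta_t,G_t)$ in (2). It then minimizes the surrogate over $\mathcal C$ with the unobserved rows of the atom frozen. With one atom, the single pass of block coordinate descent used in [1] solves this problem exactly.

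We take $w_t=t^{-v}$ and $\gamma_c=c^{-u}$, and assume throughout that

$$
p\ge2,\qquad r>1,\qquad\lambda_1>0,\qquad\lambda_2\ge r,\qquad0<u<v<1. \tag{A}
$$

The last condition holds for the weights $u=2.5-2v$ suggested in [1] when $v\in(5/6,1)$. It also holds on the whole range analyzed in [2], which in our notation is $v\in(11/12,1)$ and $u\in(3/4,3v-2)$.

**Limits of the convergence guarantee.**

**Theorem 1.** *Assume (A) and let $\delta\in(0,1)$. Let $X_0$ be any matrix with $p$ rows such that $d^\star$ is stationary for $f_{X_0}$. There is a matrix $X$ with $p$ rows and positive entries such that:*

1. *$f_X=c_1f_{X_0}+c_2$ on $\Delta$, for some $c_1>0$ and $c_2\in\mathbb R$.*
2. *For every $d_0\in\Delta$, the iterates of SOMF on $X$ stay in $\Delta$. With probability at least $1-\delta$, they satisfy $\|d_t-d^\star\|_2=O(t^{-u/2})$ and $\liminf_tC_t>0$.*

In particular, $\|d_t\|_2^2\ge1/p$, so the nondegeneracy hypothesis of [1] holds. On the event in part 2, the surrogates are also eventually uniformly strongly convex.

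**Theorem 2.** *Assume (A) and let $\delta\in(0,1)$. There is a matrix $X$ with positive entries that satisfies part 2 of Theorem 1 and has the following properties.*

1. *The stationary point $d^\star$ is the unique maximizer of $f_X$ on $\Delta$. The restriction of $f_X$ to $\Delta$ is analytic near $d^\star$, with a negative definite Hessian.*
2. *$f_X(0)-f_X(d^\star)\le\delta\,\big(f_X(0)-\min_{\mathcal C}f_X\big)$.*
3. *If $v>1/2$, then for every $d_0\in\Delta$, OMF converges to $d^\star$ with probability zero. If moreover $p=2$, OMF almost surely reaches a global minimizer of $f_X$ on $\mathcal C$ in finitely many iterations and stays there.*

## 2 Construction

**Coordinates.** Let $h_1,\dots,h_{p-1}$ be an orthogonal basis of $\mathbf 1^\perp$ with $\|h_j\|_2^2=p$ and $h_1=(p-1,-1,\dots,-1)/\sqrt{p-1}$. We parametrize the affine hull of $\Delta$ by

$$
d(y)=\frac1p\Big(\mathbf 1+\sum_jy_jh_j\Big),\qquad y\in\mathbb R^{p-1}.
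$$

Then $d(0)=d^\star$ and $p\|d(y)\|_2^2=1+\|y\|_2^2$, so $\|y\|_2^2\le p-1$ on $\Delta$.

Given a scale $\varepsilon>0$, the column of *type* $(b,\tau)\in\mathbb R\times\mathbb R^{p-1}$ is

$$
x=\lambda_1\Big((1+\varepsilon b)\mathbf 1+\varepsilon\sum_j\tau_jh_j\Big),\qquad\text{so that}\qquad d(y)^\top x-\lambda_1=\lambda_1\varepsilon\,(b+\tau^\top y).
$$

We always take $\varepsilon\le1$ small enough that all entries lie within $\lambda_1/(2r)$ of $\lambda_1$. Put $R=1+p\lambda_2$. For a matrix with columns of types $(b_i,\tau_i)$, formula (1) becomes, on $\Delta$,

$$
f_X(d(y))=f_X(0)-\frac{p\lambda_1^2\varepsilon^2}{2n}\,\Gamma(y),\qquad
\Gamma(y)=\frac{\sum_i(b_i+\tau_i^\top y)_+^2}{R+\|y\|_2^2}. \tag{3}
$$

Each column $x$ of $X_0$ defines two affine functions $y\mapsto\pm d(y)^\top x-\lambda_1$, hence two types. Let $\mathcal L$ be the list of these types. By (1), the function $\Gamma$ of this list is a positive multiple of $f_{X_0}(0)-f_{X_0}(d(y))$. Since $d^\star$ is in the relative interior of $\Delta$, its stationarity implies

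$$
\sum_{i\in\mathcal L}(b_i)_+\,\tau_i=0. \tag{4}
$$

**Added columns.** A *gadget* consists of:

- one *anchor*, of type $(\sqrt{50R},0)$;
- for each $j\le p-1$, four *threshold columns* of types $(0,\sigma e_j)$, where $\sigma$ runs through $-1,5,5,-7$.

A *null column* has type $(0,0)$. The matrix $X$ is made of the columns of $\mathcal L$, $m$ gadgets and $N$ null columns, where

$$
m=\max\{1,\lceil100L\rceil\},\qquad L=\sum_{i\in\mathcal L:\ b_i\ge0}\|\tau_i\|_1(\|\tau_i\|_1+1). \tag{5}
$$

Because $5^2+5^2=1^2+7^2=50$, a gadget adds exactly $50(R+\|y\|_2^2)$ to the numerator in (3). It therefore adds the constant $50$ to $\Gamma$. Null columns add nothing. This proves part 1 of Theorem 1, and part 2 is the following statement.

**Proposition 3.** *For every finite list $\mathcal L$ satisfying (4) and every $\delta\in(0,1)$, there are $N$ and $\varepsilon$ for which $X$ satisfies part 2 of Theorem 1.*

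The effect of noise on a gadget is described by the functions

$$
\psi(\kappa)=\mathbb E(\kappa+g)_+,\quad g\sim\mathcal N(0,1),\qquad
H(\kappa)=\sum_\sigma\sigma\psi(\sigma\kappa)=-\psi(-\kappa)+10\psi(5\kappa)-7\psi(-7\kappa).
$$

We have $H(0)=2/\sqrt{2\pi}>0.79$ and $0\le H'\le100$. Moreover, $\psi(-1)>0.083$ and $\psi(5)=5+\psi(-5)<5+2\cdot10^{-6}$. Hence

$$
H(-1/200)\ge0.29,\qquad H(1)\le49.92. \tag{6}
$$

Informally, when the codes carry noise of size $\eta$, the gadgets send a coordinate $y_j=\kappa\eta$ to $\eta H(\kappa)/50$. By (6), this maps the interval $[-\eta/200,\eta]$ strictly into itself, whatever the value of $\eta$. The null columns serve to bring the atom into this interval. The next section turns this into a proof.

## 3 Convergence analysis

**Code computation and dictionary update.** Let $\pi_{s,t}=w_s\prod_{s<j\le t}(1-w_j)$ be the weight of iteration $s$ in $(B_t,C_t)$. Let $\omega_{s,t}$ be its weight in $(\beta_t,G_t)$. Thus $\omega_{s,t}=\gamma_{c'}\prod_{c'<j\le c}(1-\gamma_j)$ if $s$ and $t$ are the $c'$-th and $c$-th visits to the same column, and $\omega_{s,t}=0$ if $i_s\ne i_t$. Both families sum to one over $s\le t$.

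We normalize the codes and the surrogate by setting

$$
a_t=\frac{R\,\alpha_t}{p\lambda_1\varepsilon},\qquad
Z_t=n\sum_{s\le t}\pi_{s,t}\,a_s\tau_{i_s},\qquad
Q_t=n\sum_{s\le t}\pi_{s,t}\,a_s^2,\qquad
z_t=\frac{RZ_t}{Q_t}. \tag{7}
$$

Here $Q_t$ is a constant multiple of $C_t$, and $z_t$ is defined when $Q_t>0$. When $Q_{t-1}>0$, the recursions for $Z_t$ and $Q_t$ give

$$
z_t-z_{t-1}=\frac{nw_t}{Q_t}\big(Ra_t\tau_{i_t}-a_t^2z_{t-1}\big). \tag{8}
$$

**Lemma 4.** *If $d_0\in\Delta$, then $d_t\in\Delta$ for all $t$. If $Q_t>0$, then $d_t$ is the point nearest to $d(z_t)$ among the points of $\Delta$ that agree with $d_{t-1}$ on the unobserved rows. The same holds for OMF, with all rows observed.*

*Proof.* Suppose that $d_0,\dots,d_{t-1}\in\Delta$. For $s\le t$ we have $0\le\beta_s\le\lambda_1(r+\frac12)$. Since $\lambda_2\ge r$, this gives $0\le\alpha_s\le\lambda_1(1-\frac1{2r})$, so $\alpha_s$ is at most every entry of $X$. If $C_t>0$, all entries of $B_t/C_t$ are therefore at least $1$.

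On the observed rows, $d_t$ is the projection of $B_t/C_t$ onto an $\ell_1$ ball whose radius is the mass of $d_{t-1}$ on those rows. This radius is at most $1$, so the projection is nonnegative and has exactly that mass. Thus $d_t\in\Delta$.

Finally, (7) shows that $B_t/C_t-d(z_t)$ is a multiple of $\mathbf 1$. Such a shift does not change the nearest point in a subset of $\Delta$. ∎

Write $d_t=d(y_t)$. The code of SOMF is then

$$
a_t=\chi_t\,\big(b_{i_t}+\tau_{i_t}^\top\bar y_t+\xi_t\big)_+, \tag{9}
$$

where

$$
\bar y_t=\sum_s\omega_{s,t}\,y_{s-1},\qquad
\xi_t=\frac1{\lambda_1\varepsilon}\sum_s\omega_{s,t}\,d_{s-1}^\top(M_s-I)x_t,\qquad
\chi_t=\frac R{p(G_t+\lambda_2)}.
$$

Since $0\le G_t\le r\le\lambda_2$, we have $\chi_t\in[\frac12,2]$ and $|\chi_t-1|\le|pG_t-1|$.

**Weights and scales.** The standard deviation of $\xi_t$ near $d^\star$ will be approximately

$$
\eta_t=\frac1\varepsilon\sqrt{\frac{r-1}{2p}}\Big(\frac nt\Big)^{u/2}.
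$$

We choose a small $\bar\eta\in(0,1]$, then a large $N$, then a large time $T$. We define $\varepsilon$ by $\eta_T=\bar\eta$. Thus $\eta_t=\bar\eta\,(T/t)^{u/2}\ge\bar\eta\,t^{-u/2}$, and $\varepsilon\to0$ as $T\to\infty$.

Constants $K$ and $K_q$ may depend on $\mathcal L$, on the parameters in (A) and on a moment order $q$. They do not depend on $\bar\eta$, $N$, $T$ or $d_0$. The notation $o(\cdot)$ refers to $T\to\infty$ with $\bar\eta$ and $N$ fixed, uniformly in $t\ge T$ and $d_0$. A term is *negligible* if it has a deterministic bound that decays faster than every power of $t$.

Call the sequence $(i_t)$ *regular* if, for all $i$, all $t\ge T/2$ and all $0\le s<t$,

$$
\Big|\#\{s<j\le t:i_j=i\}-\frac{t-s}n\Big|\le\sqrt{t-s}\,\log t. \tag{10}
$$

By Hoeffding's inequality and a union bound, this has probability $1-o(1)$. We fix a regular sequence, so that only the masks are random. All estimates below are uniform over regular sequences.

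For $t\ge T$, set $W=\lceil t^{(u+v)/2}\rceil$ and $\ell=\lceil t^{(1+v)/2}\rceil$. We need three facts about the weights.

*(W1) Old iterations are forgotten.* We have $\sum_{s\le t-\ell}\pi_{s,t}\le e^{-\ell w_t}$. For $s\in(t-\ell,t]$, column $i_s$ is visited at least $W/(2n)$ times in $(s-W,s]$, so $\sum_{j\le s-W}\omega_{j,s}\le e^{-Wt^{-u}/(2n)}$. Both bounds are negligible, even after multiplication by a power of $1/\varepsilon=O(t^{u/2})$.

*(W2) For $s\in(t-\ell,t]$,*

$$
\max_j\omega_{j,s}=(1+o(1))(n/t)^u,\qquad\sum_j\omega_{j,s}^2=\big(\tfrac12+o(1)\big)(n/t)^u.
$$

Indeed, $s$ is the $c$-th visit to its column, with $c=(1+o(1))t/n$. The nonzero weights increase with $j$, because $(c'+1)^u-c'^u\le1$, so the largest is $\gamma_c$. The sum of squares $S_c$ satisfies $S_c=(1-\gamma_c)^2S_{c-1}+\gamma_c^2$. Since $\gamma_{c-1}/\gamma_c=1+o(\gamma_c)$ and $\sum\gamma_c=\infty$, this implies $S_c/\gamma_c\to1/2$.

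*(W3) For each $i$, $\ n\sum_{s:\,i_s=i}\pi_{s,t}=1+o(\eta_t)$.* To see this, put $\pi_{0,t}=0$. The increments $\nu_j=\pi_{j,t}-\pi_{j-1,t}$ are nonnegative, with $\sum_j\nu_j=w_t$ and $\sum_j\nu_j(t-j+1)=1$. Summation by parts, (10) and the Cauchy–Schwarz inequality bound the error by

$$
n\log t\sum_j\nu_j\sqrt{t-j+1}\le n\sqrt{w_t}\,\log t.
$$

This is $o(\eta_t)$ because $u<v$.

**Surrogate computation.** Let $J_t=[-\eta_t/200,\ \eta_t]^{p-1}$. The next lemma shows that $z_t$ enters this box, and remains well inside it as long as the recent iterates lie in it.

**Lemma 5.** *Let $\bar\eta$ be small enough, then $N$ large enough, then $T$ large enough. For each $t\ge T$, the following statements hold together with probability at least $1-t^{-2}$.*

- *(a) $Q_t\ge1$ and $a_t\le t^{v/10}$.*
- *(b) If $t\le2T$, then $\|z_t\|_\infty\le\eta_t/400$.*
- *(c) If $y_s\in J_t$ for all $s\in[t-2\ell,t)$, then $z_t\in[0,\ 0.999\,\eta_t]^{p-1}$.*

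*Proof.* Write $\eta=\eta_t$. The index $s$ ranges over $(t-\ell,t]$, and $\mathbb E_s$ denotes expectation given $M_1,\dots,M_{s-W}$. We use Burkholder's inequality for martingale differences in the form $\|\sum_jD_j\|_{L^q}\le K_q(\sum_j\|D_j\|_{L^q}^2)^{1/2}$, for $q\ge2$.

*Step 1: averaging along an arbitrary sequence of atoms.* Let $\tilde d_j=d(\tilde y_j)\in\Delta$ be any sequence such that $\tilde d_j$ is determined by $M_1,\dots,M_j$. Suppose that $\|\tilde y_j\|_\infty\le\rho$ for all $j$, for a deterministic $\rho\le\sqrt p$. A tilde marks the quantities in (7) and (9) computed with $\tilde d$ in place of $d$.

By (W1), $\tilde\xi_s$ is, up to a negligible term, a sum of martingale differences indexed by $j\in(s-W,s]$ and bounded by $K\omega_{j,s}/\varepsilon$. Also,

$$
p\tilde G_s-1=\sum_j\omega_{j,s}\|\tilde y_{j-1}\|_2^2+p\sum_j\omega_{j,s}\,\tilde d_{j-1}^\top(M_j-I)\tilde d_{j-1}.
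$$

Burkholder's inequality and (W2) give the following bounds under $\mathbb E_s$, and hence unconditionally:

$$
\|\tilde\xi_s\|_{L^q}\le K_q\eta,\qquad
\|\tilde\chi_s-1\|_{L^q}\le K_q(\rho^2+\varepsilon\eta),\qquad
\|\tilde a_s-(b_{i_s})_+\|_{L^q}\le K_q(\rho+\eta). \tag{11}
$$

Now let $F_s$ be determined by $M_1,\dots,M_s$, with $\|F_s\|_{L^q}\le K_q\kappa$ for every $q$. Along each residue class modulo $W$, the variables $F_s-\mathbb E_sF_s$ are martingale differences. We sum Burkholder's bounds over the classes and use $\sum_s\pi_{s,t}^2\le w_t$ to get

$$
\Big\|\sum_s\pi_{s,t}(F_s-\mathbb E_sF_s)\Big\|_{L^q}\le K_q\kappa\sqrt{Ww_t}\le K_q\kappa\,t^{-(v-u)/4}.
$$

By Markov's inequality with $q$ large, this sum has absolute value at most $\kappa\,t^{-(v-u)/8}$, except with probability $t^{-3}$.

Apply this to $\tilde a_s^2$ and to each coordinate of $(\tilde a_s-(b_{i_s})_+)\tau_{i_s}$. Together with (W1) and (W3), it gives, except with probability $pt^{-3}$,

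$$
\tilde Z_t=\sum_i\langle\tilde a\rangle_i\,\tau_i+o(\rho+\eta),\qquad
\tilde Q_t=\sum_i\langle\tilde a^2\rangle_i+o(1). \tag{12}
$$

Here $\langle F\rangle_i$ is the average of $\mathbb E_sF_s$ over the visits to column $i$ in $(t-\ell,t]$, with weights proportional to $\pi_{s,t}$.

*Step 2: proof of (a) and (b).* Take $\tilde d=d$ and $\rho=\sqrt p$. For an anchor, $\mathbb E_sa_s\ge\frac12\sqrt{50R}-o(1)$, since $\mathbb E_s\xi_s$ is negligible. So (12) gives $Q_t\ge1$. By (11) and Markov's inequality, $a_t\le t^{v/10}$ except with probability $t^{-3}$. This proves (a).

A null column equals $\lambda_1\mathbf 1$. For every $d\in\Delta$, the variance of $d^\top(M_j-I)\mathbf 1$ is $(r-1)\|d\|_2^2\ge(r-1)/p$. On a visit to a null column, we therefore have $\mathbb E_s\xi_s^2\ge(1-o(1))\eta^2$. By Hölder's inequality and (11),

$$
\mathbb E_s|\xi_s|\ge\frac{(\mathbb E_s\xi_s^2)^{3/2}}{(\mathbb E_s\xi_s^4)^{1/2}}\ge\frac\eta K.
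$$

Since $\mathbb E_s\xi_s$ is negligible and $a_s\ge(\xi_s)_+/2$, it follows that $\mathbb E_sa_s^2\ge\eta^2/K$. Hence $Q_t\ge N\eta^2/K-o(1)$.

Null columns do not contribute to $Z_t$, so $\|Z_t\|_\infty\le K$. For $t\le2T$ we have $\eta\ge\bar\eta/2$, and thus $\|z_t\|_\infty\le K/(N\bar\eta^2)$. For any given $\bar\eta$, a large enough $N$ makes this at most $\bar\eta/800\le\eta/400$. This proves (b).

*Step 3: proof of (c).* Take $\tilde d_j=d_j$ if $y_j\in J_t$, and $\tilde d_j=d^\star$ otherwise. We can then use $\rho=\eta$. When the hypothesis of (c) holds, (W1) shows that $(Z_t,Q_t)-(\tilde Z_t,\tilde Q_t)$ is negligible. It therefore suffices to estimate (12).

Define

$$
\xi_s^\circ=\frac1{p\varepsilon}\sum_{s-W<j\le s}\omega_{j,s}\,\mathbf 1^\top(M_j-I)\mathbf 1.
$$

This variable is independent of $M_1,\dots,M_{s-W}$. By (W2), it is a sum of independent centered terms of size $o(\eta)$, with total variance $(1+o(1))\eta^2$. The Lindeberg theorem and uniform integrability give, for each fixed $\kappa$,

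$$
\mathbb E_s(\kappa\eta+\xi_s^\circ)_+=\eta\,\psi(\kappa)+o(\eta). \tag{13}
$$

Up to a negligible term, $\tilde\xi_s-\xi_s^\circ$ is a sum of martingale differences bounded by $K(\eta+\varepsilon)\omega_{j,s}/\varepsilon$. Its $L^2$ norm is thus at most $K(\eta+\varepsilon)\eta$. Write $Y_s=\sum_j\omega_{j,s}\tilde y_{j-1}$, which lies in $J_t$ by convexity. Using (11), for a visit to a column of type $(b,\tau)$ we obtain

$$
\mathbb E_s\big|\tilde a_s-(b+\tau^\top Y_s+\xi_s^\circ)_+\big|\le K\eta^2+o(\eta). \tag{14}
$$

We now compute the contributions to the $j$-th coordinate of $\tilde Z_t$, each up to an error $K\eta^2+o(\eta)$.

- *Threshold columns.* For either sign of $\sigma$, the function $y_j\mapsto\sigma(\sigma y_j+\xi_s^\circ)_+$ is nondecreasing. We may bound it by its values at the endpoints of $[-\eta/200,\eta]$. By (13), each gadget contributes between $\eta H(-1/200)$ and $\eta H(1)$.
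- *Columns of $\mathcal L$ with $b<0$.* The inequality $(b+U)_+\le U^2/(4|b|)$ shows that they contribute only to the error.
- *Columns of $\mathcal L$ with $b\ge0$.* By (14), $|\mathbb E_s\tilde a_s-b|\le(\|\tau\|_1+1)\eta$ up to the error. The terms $b_i\tau_i$ cancel by (4). By (5), what remains has absolute value at most $L\eta\le0.01\,m\eta$.

Anchors and null columns have $\tau=0$. With (6), we conclude that

$$
0.28\,m\eta-K\eta^2-o(\eta)\ \le\ \tilde Z_{t,j}\ \le\ 49.93\,m\eta+K\eta^2+o(\eta).
$$

The anchors alone give $\tilde Q_t\ge50\,mR-K\eta-o(1)$, by (11) and (12).

Choose $\bar\eta$ so that $K\bar\eta\le0.005$ in these bounds. For large $T$, under the hypothesis of (c), we get $0\le Z_{t,j}\le49.94\,m\eta$ and $Q_t\ge49.99\,mR$. Since $49.94/49.99<0.999$, this proves (c). The total failure probability is at most $(2p+1)t^{-3}\le t^{-2}$. ∎

**Proof of Proposition 3.** Take $\bar\eta$ small enough for Lemma 5, and such that $d(z)\in\Delta$ whenever $\|z\|_\infty\le\bar\eta$. Choose $N$ accordingly.

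A mask is full with probability $r^{-p}$. So, with probability $1-o(1)$, every interval $(t-\log^2t,t]$ with $t\ge T$ contains an iteration with a full mask. For large $T$, this event, regularity, and the conclusions of Lemma 5 for all $t\ge T$ hold together with probability at least $1-\delta$. The rest of the argument is deterministic.

By the Cauchy–Schwarz inequality, $\|Z_t\|_2\le K\sqrt{nQ_t}$. Part (a) then gives $\|z_t\|_2\le K\sqrt n$ for $t\ge T$. By (8) and (a), for large $T$,

$$
\|z_t-z_{t-1}\|_2\le t^{-3v/4}\qquad(t>T). \tag{15}
$$

We prove by induction that

$$
z_t\in[-\eta_t/400,\ 0.999\,\eta_t]^{p-1}\qquad(t\ge T). \tag{16}
$$

For $t\le2T$, this follows from (b). Let $t>2T$, assume (16) on $[T,t)$, and take $s\in[t-2\ell,t)$. There is a full mask at some time $s_0\in(s-\log^2s,s]$, and $s_0\ge T$. Since $d(z_{s_0})\in\Delta$, Lemma 4 gives $y_{s_0}=z_{s_0}$.

At each later step $j$, the previous atom is feasible. As $y\mapsto d(y)$ is a similarity, Lemma 4 gives $\|y_j-z_j\|_2\le\|y_{j-1}-z_j\|_2$. Summing (15), we obtain

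$$
\|y_s-z_s\|_2\le\sum_{s_0<j\le s}\|z_j-z_{j-1}\|_2=O(t^{-3v/4}\log^2t)=o(\eta_t).
$$

Since $\eta_s=(1+o(1))\eta_t$, the induction hypothesis yields $y_s\in J_t$. This holds for every $s\in[t-2\ell,t)$, so (c) proves (16) at time $t$.

The induction also shows that $y_{t-1}\in J_t$ for all $t>2T$. Hence $\|d_t-d^\star\|_2=O(t^{-u/2})$. Finally, $Q_t\ge1$ gives $\liminf C_t>0$. This proves Proposition 3 and Theorem 1. ∎

The order of the columns enters only through (10), so Theorem 1 also holds for cyclic or reshuffled passes. It holds as well if $G_t$ is replaced by the exact value $\|d_{t-1}\|_2^2$, since the bounds on $\chi_t$ remain valid.

## 4 Example

We prove Theorem 2. Let $\mathcal L$ consist of the types

$$
(1,\pm e_j/\sqrt p)\ \text{ and }\ (0,\pm2e_j)\quad(j\le p-1),\qquad(-\Lambda,\pm2\Lambda e_1),
$$

with $\Lambda>0$. Condition (4) holds by symmetry, and the number $m$ in (5) does not depend on $\Lambda$. Let $X$ be given by Proposition 3, with $N\ge1$.

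**The risk.** On $\Delta$,

$$
\Gamma(y)=\frac{A_0+A_1\|y\|_2^2+\Lambda^2(2|y_1|-1)_+^2}{R+\|y\|_2^2},\qquad
A_0=50mR+2(p-1),\quad A_1=50m+4+\frac2p .
$$

Since $R>p$, we have $A_1R>A_0$. Thus $y=0$ is the unique minimizer of $\Gamma$, and $\Gamma$ is analytic near $0$ with a positive definite Hessian.

By (1), multiplying an atom by a factor at least $1$ does not increase $f_X$. So $\nabla f_X(d^\star)$, which is parallel to $\mathbf 1$, is a nonpositive multiple of $\mathbf 1$, and $d^\star$ is stationary on $\mathcal C$. This proves part 1.

We have $\Gamma(0)\le50m+2$. At the first vertex of $\Delta$, $y_1=\sqrt{p-1}\ge1$, so $\Gamma\ge\Lambda^2/(R+p-1)$. Taking $\Lambda$ large proves part 2.

**The original algorithm avoids $d^\star$.** We use the following theorem of Pemantle [6, Theorem 1].

> Let $U_t=U_{t-1}+t^{-v}(F(U_{t-1})+\zeta_t)$, where $v\in(1/2,1]$ and the $\zeta_t$ are martingale differences. Let $U^\star$ be a zero of $F$ near which $F$ is $C^2$, and at which the Jacobian has an eigenvalue with positive real part. Suppose that, whenever $U_{t-1}$ is near $U^\star$, the noise $\zeta_t$ is uniformly bounded and $\mathbb E[(\vartheta^\top\zeta_t)_+\mid\text{past}]\ge c>0$ for all unit vectors $\vartheta$. Then $\mathbb P(U_t\to U^\star)=0$.

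For OMF, the normalized code of column $i$ is $a^{(i)}(y)=R(b_i+\tau_i^\top y)_+/(R+\|y\|_2^2)$. The pair $U_t=(Z_t,Q_t)$ is a weighted average of bounded vectors whose conditional means are $\sum_i\big(a^{(i)}\tau_i,(a^{(i)})^2\big)$, evaluated at the past iterates. Since $\sum w_t^2<\infty$, the weighted average of the centered parts tends to zero almost surely, by martingale convergence and Kronecker's lemma. Consequently, the anchors ensure that $\liminf Q_t>0$ almost surely. Moreover, almost surely, $d_t\to d^\star$ implies $U_t\to U^\star=(0,A_0)$.

Near $U^\star$, Lemma 4 gives $y=RZ/Q$, and the mean field is

$$
F(Z,Q)=\Big(\frac{RA_1\,y}{R+\|y\|_2^2}-Z,\ \ \frac{R^2(A_0+A_1\|y\|_2^2)}{(R+\|y\|_2^2)^2}-Q\Big).
$$

This field is analytic, and its Jacobian at $U^\star$ has the eigenvalue $A_1R/A_0-1>0$.

At $y=0$, the vectors $(a^{(i)}\tau_i,(a^{(i)})^2)$ include $(0,0)$ and $(\pm e_j/\sqrt p,1)$, which affinely span $\mathbb R^p$. The noise condition follows by compactness of the unit sphere and continuity. Therefore $\mathbb P(d_t\to d^\star)=0$.

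**Global convergence for $p=2$.** Here $y\in[-1,1]$, the function $\Gamma$ is even, and $\Gamma'>0$ on $(0,1]$. Since $X$ is positive, replacing a nonzero $d\in\mathcal C$ by $|d|/\|d\|_1$ does not increase (1). The two vertices $y=\pm1$ are thus global minimizers of $f_X$ on $\mathcal C$.

By Lemma 4, $y_t$ is $z_t$ clipped to $[-1,1]$. Define

$$
V(z)=\sum_i\big(R\,a^{(i)}(y)\tau_i-z\,a^{(i)}(y)^2\big),
$$

where $y$ is the clipped value of $z$. This function is continuous and equals $R^2\Gamma'/2$ on $[-1,1]$. So there is $\kappa>0$ such that $zV(z)>0$ for $0<|z|\le1+\kappa$.

Almost surely, $Q_t$ is eventually bounded away from zero, $Z_t$ and $Q_t$ are bounded, and $Q_t-Q_{t-1}=O(w_t)$. For large $t$, (8) therefore reads

$$
z_t-z_{t-1}=w_t\,V(z_{t-1})/Q_{t-1}+\theta_t.
$$

The remainder $\theta_t$ is a martingale difference of size $O(w_t)$ plus a term $O(w_t^2)$, so $\sum_t\theta_t$ converges almost surely. The steps also tend to zero. Hence $z_t$ makes only finitely many downward crossings of any given nondegenerate interval in $(0,1+\kappa]$.

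We know that $z_t\not\to0$ almost surely. Suppose that $\limsup z_t>0$; the other case is symmetric. Then $z_t$ is eventually bounded below by a positive number. Since $\sum w_t=\infty$, it cannot remain in a compact subset of $(0,1+\kappa]$, so it exceeds $1+\kappa$ infinitely often. It crosses $[1,1+\kappa]$ downward only finitely often. Thus $z_t\ge1$, and $y_t=1$, for all large $t$. This proves part 3. ∎

**Conclusion.** SOMF and OMF have the same first-order guarantee, but their limits can be the worst and the best atoms of the simplex, for any reduction factor $r>1$. A second-order guarantee for SOMF therefore needs further assumptions or a change in the algorithm.

Our examples are worst-case ones. They place columns exactly on the soft-threshold at $d^\star$, and we make no claim about generic data. Their entries are all close to $\lambda_1$, so the gap in Theorem 2 is large relative to the achievable decrease of the risk, not relative to $f_X(0)$. We have not treated other stationary points, the $\ell_2$ ball, ridge coefficients below $r$, or weights with $u\ge v$.

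## References

[1] A. Mensch, J. Mairal, G. Varoquaux, and B. Thirion. Subsampled online matrix factorization with convergence guarantees. arXiv:1611.10041, 2016.

[2] A. Mensch, J. Mairal, B. Thirion, and G. Varoquaux. Stochastic subsampling for factorizing huge matrices. *IEEE Transactions on Signal Processing*, 66(1):113–128, 2018.

[3] A. Mensch, J. Mairal, B. Thirion, and G. Varoquaux. Dictionary learning for massive matrix factorization. In *International Conference on Machine Learning*, 2016.

[4] J. Mairal, F. Bach, J. Ponce, and G. Sapiro. Online learning for matrix factorization and sparse coding. *Journal of Machine Learning Research*, 11:19–60, 2010.

[5] H. Lyu. Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates. arXiv:2201.01652, 2022.

[6] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712, 1990.

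[7] O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges ? *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 32(3):395–427, 1996.

[8] P. Bianchi, W. Hachem, and S. Schechtman. Stochastic subgradient descent escapes active strict saddles on weakly convex functions. arXiv:2108.02072, 2021.

[9] D. Davis, D. Drusvyatskiy, and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.

[10] J. Qiu, B. Ma, A. Milzarek, and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

[11] L. Ziyin, B. Li, J. Simon, and M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.

[12] J. Li. Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions. arXiv:2610.11298, 2026.

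[13] S. Li and J. Hu. Stochastic subgradient descent at sharply repulsive points: a bounded noise counterexample and Gaussian noise avoidance. arXiv:2610.07777, 2026.

[14] R. Kleinberg, Y. Li, and Y. Yuan. An alternative view: when does SGD escape local minima? In *International Conference on Machine Learning*, 2018.
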